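\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Kw}{\textit{Kw}}
\newcommand{\Cw}{\textit{Cw}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\F}{\mathbb{F}_2}

\title{Commonly Knowing Whether on Finite Models:\\ One Missing Loop Costs Exponentially Many Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Grossi, Kooi, Su and Verbrugge study an operator $\Cw_5$ of `commonly knowing whether', the conjunction of all iterations of `knowing whether'. It reduces to common knowledge on reflexive frames and obeys a parity law on binary trees. We measure how far these two facts extend by asking how many levels of the conjunction are needed on models with $n$ worlds, for a fixed group of agents. The answer is $n-1$ on reflexive frames, and also when each world has at most two successors per agent. If one world may be irreflexive, at least $2^{n-(\log n)^{O(1)}}$ levels are needed. With two or more agents, $\mathcal{KD}45$ frames that lack a single loop need at least $2^{n/2-(\log n)^{O(1)}}$ levels. Both exponents are asymptotically optimal. If one world may have $d\geq3$ successors and the others at most two, the answer is $\Theta(n^{d-1})$ for fixed $d$, whereas two worlds with three successors raise it to $2^{\Theta(n)}$. In these three exponential cases model checking is PSPACE-complete.
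\end{abstract}

\section{Introduction}

Common knowledge is an infinite conjunction, but on a finite model little of it matters. If there are $n$ worlds, its first $n-1$ levels imply the rest, and it can be checked by a graph search~\cite{FHMV}.

An agent \emph{knows whether} $\phi$ if she knows that $\phi$ or knows that $\neg\phi$; see~\cite{FWD} for the logic of this notion. Its iterations behave differently from those of `knowing that'. The levels of `knowing that' are closely tied to one another~\cite{PK}, while Hart, Heifetz and Samet~\cite{HHS} showed that alternating iterations of `knowing whether' are logically independent. Fan, Grossi, Kooi, Su and Verbrugge~\cite{FGKSV} propose several definitions of `commonly knowing whether', among them
\[
\Cw_5\phi:=\bigwedge_{s\in\G^+}\Kw_s\phi ,
\]
where $s$ ranges over the nonempty sequences of agents. They show that $\Cw_5$ is not expressible with common knowledge $C$, and they identify two situations in which it is simple. On reflexive frames $\Cw_5\phi$ is equivalent to $C\phi\vee C\neg\phi$~\cite[Section~3.2]{FGKSV}, and their treatment of $\mathcal{S}5$ rests on this collapse. On binary trees it amounts to a parity condition on each layer~\cite[Section~6]{FGKSV}.

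One might hope that a frame which is almost reflexive, or almost binary, keeps some of this simplicity. We test this by counting the levels of the conjunction that are needed on $n$ worlds. Call a world a \emph{hub} if it has three or more successors for some agent. Table~\ref{tab.results} lists our results.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Frames & Levels needed on $n$ worlds & Checking $\Cw_5p$\\
\midrule
reflexive & $n-1$ & in P\\
reflexive except at one world & from $2^{n-(\log n)^{O(1)}}$ to $2^{n-1}$ & PSPACE-complete\\
$\mathcal{KD}45$, one missing loop, $|\G|\geq2$ & from $2^{n/2-(\log n)^{O(1)}}$ to $|\G|\,2^{n/2}$ & PSPACE-complete\\
\midrule
no hub & $n-1$ & in P\\
one hub, $\leq d$ successors ($d\geq3$ fixed) & $\Theta(n^{d-1})$ & in P\\
one hub, unrestricted, $|\G|=1$ & from $2^{n-4}$ to $2^{n-1}$ & coNP-complete\\
one hub, unrestricted, $|\G|\geq2$ & from $2^{n-4}$ to $2^{n-1}$ & PSPACE-complete\\
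two hubs, $\leq3$ successors & $2^{\Theta(n)}$ & PSPACE-complete\\
\bottomrule
\end{tabular}
\caption{Results for a fixed group $\G$. Successors are counted per agent.}\label{tab.results}
\end{table}

The third row is the main result. Its models consist of an $\mathcal{S}5$ model and one further world, at which one agent rules out the actual situation. There $\Cw_5p$ can hold up to an exponentially high level and then fail. The exponent is asymptotically the largest that any $\mathcal{KD}45$ model permits.

We know of no earlier bounds of this kind for $\Cw_5$. The closest work concerns automata networks, since iterating `knowing whether' runs a network with the rule `not all equal'. Reachability is PSPACE-complete for various networks on undirected graphs~\cite{Barrett}, and R\'ios Wilson and Theyssier~\cite{RT} show how periodic update schedules can give a direction to symmetric interactions. We use that idea. In our setting, however, the schedule has to be produced by the one available rule, and a simulation that loses a constant factor in size would lose the exponent. We therefore store almost all of the data on plain paths, which a controller of polylogarithmic size reads and writes through one end. The two rows for an unrestricted hub adapt classical constructions for automata~\cite{SM,Kozen,vanZijl}. Other borrowed tools are credited where they are used.

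Section~\ref{sec.def} sets up the notation, and Section~\ref{sec.upper} proves the basic upper bounds. Section~\ref{sec.loop} treats almost reflexive frames and Section~\ref{sec.hubs} almost binary ones. Section~\ref{sec.expr} draws a consequence for expressivity, and Section~\ref{sec.concl} lists open questions.

\section{Definitions of the Levels of $\Cw_5$}\label{sec.def}

Fix a nonempty finite set $\G$ of agents. All models $\M=\langle W,\{R_i\mid i\in\G\},V\rangle$ are finite. We say that $w$ \emph{sees} its successors. The formula $\Kw_i\phi$ holds at $w$ if $\phi$ has the same truth value at all $R_i$-successors of $w$. For a word $s=s_1\cdots s_k$ over $\G$, the formula $\Kw_s\phi$ is $\Kw_{s_1}\cdots\Kw_{s_k}\phi$.

\begin{definition}
The \emph{failure level} of $(\M,w)$ is the least length of a word $s\in\G^+$ with $\M,w\nvDash\Kw_sp$, and is infinite if there is none. For a class $\mathcal C$ of frames, $D_{\mathcal C}(n)$ is the largest finite failure level among the pointed models over $\mathcal C$ with at most $n$ worlds. \emph{Checking} over $\mathcal C$ is the problem of deciding, given a pointed model over $\mathcal C$, whether it satisfies $\Cw_5p$.
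\end{definition}

Thus $D_{\mathcal C}(n)$ is the least $k$ such that $\Cw_5\phi\leftrightarrow\bigwedge_{1\leq|s|\leq k}\Kw_s\phi$ holds on all these models for all $\phi$. With one agent, $\Cw_5$ coincides with the operator $\Cw_3$ of~\cite{FGKSV}, so the single-agent results below apply to both.

\begin{definition}
As usual, $\mathcal K$ consists of all frames, $\mathcal T$ of the reflexive ones, and $\mathcal{KD}45$ of the serial, transitive and Euclidean ones. We also use the following classes.
\begin{itemize}
\item $\mathcal T^1$: every world but at most one is reflexive for all agents.
\item $\mathcal S5^1$: the $\mathcal{KD}45$ frames in which $wR_iw$ fails for at most one pair $(w,i)$.
\item $\mathcal B^k$: there are at most $k$ hubs.
\item $\mathcal B^k_d$: there are at most $k$ hubs, and each world has at most $d$ successors per agent.
\end{itemize}
\end{definition}

Bits are added in $\F$. For $x:W\to\F$, put $\nabla_ix(w)=1$ if $x$ is not constant on $R_i(w)$, and $\nabla_ix(w)=0$ otherwise. We call this the \emph{NAE} (not all equal) of the successors' values. Put $\nabla_s=\nabla_{s_1}\circ\cdots\circ\nabla_{s_k}$, and use the same convention for other families of maps. Let $\chi$ be the indicator function of $V(p)$. Since $\nabla_i(1+x)=\nabla_ix$, for $s\in\G^+$ we have
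\[
\M,w\nvDash\Kw_sp\iff\nabla_s\chi(w)=1 .
\]
The NAE of at most one bit is $0$, and the NAE of two bits is their sum. If one argument is $0$, the NAE is the OR of the others. If one argument is $1$, it is the NAND of the others.

When all agents share one relation, $\nabla_s$ depends only on $|s|$, and we call $\nabla^t\chi(w)$ the value of $w$ \emph{at time $t$}.

We use the standard tableau form of a space-bounded computation.

\begin{lemma}\label{le.tableau}
There are a finite alphabet $\Gamma$, a set $F\subseteq\Gamma$ and a map $\delta:\Gamma^3\to\Gamma$ with the following properties. Extend a word $\gamma_0\cdots\gamma_m$, where $m\geq2$, by
\[
\gamma_\tau=\delta(\gamma_{\tau-m-1},\gamma_{\tau-m},\gamma_{\tau-m+1})\qquad(\tau>m).
\]
Call the word \emph{accepting} if infinitely many $\gamma_\tau$ lie in $F$, and \emph{rejecting} if none does.
\begin{enumerate}
\item[(a)] It is PSPACE-hard to distinguish accepting from rejecting words.
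\item[(b)] For all large $m$, some accepting word of length $m+1$ has $\gamma_\tau\notin F$ for all $\tau<2^{m/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a deterministic linear bounded automaton with a PSPACE-complete language~\cite{GJ}. Add separate states in which it counts in binary on its tape and accepts on overflow. Let halting configurations repeat forever. Write a run as $\#c_0\#c_1\#\cdots$, with configurations of length $m-1$ and the state attached to the scanned letter. Each letter is determined by the letter $m$ places earlier and its two neighbours. Let $F$ consist of the letters that carry an accepting state.
\end{proof}

\section{Upper Bounds}\label{sec.upper}

\begin{proposition}\label{prop.general}
$D_{\mathcal K}(n)\leq2^{n-1}$ and $D_{\mathcal{KD}45}(n)\leq|\G|\,2^{n/2}$. Checking over $\mathcal K$ is in PSPACE.
\end{proposition}

\begin{proof}
Let $s=s_1\cdots s_k$ be a shortest nonempty word with $\nabla_s\chi(w)=1$. The functions $x_j=\nabla_{s_j\cdots s_k}\chi$ for $1\leq j\leq k$ are distinct, since otherwise a factor of $s$ could be removed. For $j\geq2$ they are nonzero and vanish at $w$. Hence $k-1\leq2^{n-1}-1$.

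If $R_i$ is transitive and Euclidean, two sets $R_i(v)$ are equal or disjoint. At most $n/2$ of them have two or more elements, so $\nabla_i$ has at most $2^{n/2}$ values. This gives the second bound.

To refute $\Cw_5p$, guess $s$ from right to left and store only the current function. Savitch's theorem gives the last claim.
\end{proof}

The next proposition is a quantitative form of the collapse in~\cite{FGKSV}.

\begin{proposition}\label{prop.refl}
In a reflexive model, the failure level at $w$ is the distance from $w$ to the nearest world that disagrees with $w$ on $p$. Hence $D_{\mathcal T}(n)=n-1$ for $n\geq2$, and checking over $\mathcal T$ is in P.
\end{proposition}

\begin{proof}
For nonempty $s$, we have $\nabla_s\chi(v)=0$ if $\chi$ is constant on the worlds within $|s|$ steps of $v$. So the failure level is at least the distance.

Let $w=w_0R_{s_1}w_1\cdots R_{s_k}w_k$ be a shortest path to a disagreeing world, and put $x_j=\nabla_{s_{j+1}\cdots s_k}\chi$. Then $x_k(w_k)\neq x_k(w_{k-1})$. Suppose that $x_j(w_j)\neq x_j(w_{j-1})$. By reflexivity $x_{j-1}(w_{j-1})=1$. If $j\geq2$, then $x_{j-1}(w_{j-2})=0$ by the first observation. Downward induction gives $x_0(w)=1$.

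The value $n-1$ is attained by a reflexive directed path with $p$ true only at its end.
\end{proof}

For binary frames we use a standard argument from weighted automata~\cite{Sch,Tzeng}.

\begin{lemma}\label{le.span}
Let $L_i$ $(i\in\G)$ be linear maps on an $N$-dimensional space over $\F$, and let a set $Z$ span a subspace of dimension $c$. The vectors $L_sz$ with $z\in Z$ and $|s|\leq N-c$ span all the vectors $L_sz$. Given a linear form, one can find in polynomial time a shortest $s$ such that the form is nonzero on some $L_sz$, or determine that there is none.
\end{lemma}

\begin{proof}
Let $U_k$ be the span obtained from $|s|\leq k$. Then $U_{k+1}=U_k+\sum_iL_iU_k$, so the dimension increases at every step until the chain becomes constant. Build a basis of vectors $L_sz$ level by level, and evaluate the form on it.
\end{proof}

\begin{proposition}\label{prop.binary}
$D_{\mathcal B^0}(n)=n-1$ for $n\geq2$, and checking over $\mathcal B^0$ is in P.
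\end{proposition}

\begin{proof}
Without hubs each $\nabla_i$ is linear, which is the reason for the parity law in~\cite{FGKSV}. We may assume that $\chi$ is not constant. Apply Lemma~\ref{le.span} with $Z=\{1,\chi\}$ and the forms $x\mapsto\nabla_ix(w)$. If the first $n-1$ levels hold at $w$, these forms vanish on $U_{n-2}$, so all levels hold. The reflexive directed path gives the lower bound.
\end{proof}

\section{$\Cw_5$ over Almost Reflexive Frames}\label{sec.loop}

\begin{theorem}\label{th.loop}
There is a constant $c$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] $2^{n-(\log n)^c}\leq D_{\mathcal T^1}(n)\leq2^{n-1}$.
\item[(b)] If $|\G|\geq2$, then $2^{n/2-(\log n)^c}\leq D_{\mathcal S5^1}(n)\leq D_{\mathcal{KD}45}(n)\leq|\G|\,2^{n/2}$.
\end{enumerate}
Checking is PSPACE-complete over $\mathcal T^1$ and, if $|\G|\geq2$, over $\mathcal S5^1$.
\end{theorem}

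We first build a small Boolean network that counts with the help of external memories. We then run it on an undirected graph, and finally realize this graph and the memories in the two kinds of model.

\subsection{Networks with Ports}

A memory is described by its response to a single input bit. For $B=4^k$ with $k\geq1$, define two periodic functions $\rho:\mathbb Z\to\F$, called the \emph{responses of size $B$}.
\begin{itemize}
\item Type I has period $\Pi=B$, and $\rho(j)=1$ iff $B$ divides $j$.
\item Type II has period $\Pi=2B-1$. For $0\leq j<\Pi$, we put $\rho(j)=1$ iff $j+1\in\{1,2,4,\dots,B\}$.
\end{itemize}
Both types satisfy
\begin{equation}\label{eq.response}
5\nmid\Pi,\qquad\rho(0)=1,\qquad\rho(-1)=\dots=\rho(1-B)=0,\qquad\sum_{j=0}^{\Pi-1}\rho(j)=1 .
\end{equation}
For type II, note that $4^k\equiv\pm1\pmod5$ and that each period contains $2k+1$ ones.

\begin{definition}
A \emph{network} $\N$ is a finite set of Boolean variables. Each variable $f$ has an initial value $f(0)$ and a formula $\Phi_f$ over the variables, in conjunctive normal form. One variable is the \emph{alarm}. Some variables are \emph{ports}, and each port has a response $\rho$.

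If $5\nmid t$, we put $f(t)=1$ for every $f$. If $t>0$ and $5\mid t$, then $f(t)$ is the value of $\Phi_f$ on the values at time $t-5$. For a port, $f(t)$ is instead the disjunction of this value with
\[
\xi_f(t)=\sum_{0\leq t'<t}\rho(t-1-t')\,f(t').
\]
The \emph{alarm time} is the first time at which the alarm is $0$, and is infinite if there is none. The \emph{size} $|\N|$ is the number of variables plus the total length of the formulas. The \emph{capacity} is the sum of the sizes of the ports' responses.
\end{definition}

\begin{lemma}\label{le.counter}
For either type and every positive multiple $m$ of $4$, there is a network with ports of that type, capacity $m$ and size $(\log m)^{O(1)}$, whose alarm time is finite and at least $2^m-1$.
\end{lemma}

\begin{proof}
Write $m$ as a sum of $O(\log m)$ numbers $4^k$ with $k\geq1$. Take one port for each summand, with initial value $1$.

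To \emph{probe} a port $f$ at time $t$ is to make $\Phi_f$ false for that update, so that $f(t)=\xi_f(t)$. Without a probe, $f(t)=1$. Suppose for now that probes can be made at the times of an arithmetic progression whose difference is coprime to $2\Pi$ for every port. By waiting, we can then probe at any desired residue modulo $2\Pi$.

\smallskip
\emph{Reading and writing.} Fix a port $f$. We have $\xi_f(t)=\eta(t)+T(t)$, where
\[
\eta(t)=\sum_{0\leq j<t}\rho(j),\qquad T(i)=\sum_{t'}\rho(i-1-t'),
\]
and the last sum runs over the past times $t'$ with $f(t')=0$. The table $T$ has period $\Pi$, and it changes only when a probe returns $0$. By~\eqref{eq.response}, $\eta(t+\Pi)=\eta(t)+1$. Put $\beta(i)=\eta(i)+T(i)$. We regard $\beta(1),\dots,\beta(B)$ as the stored bits.

For $0\leq i\leq B$, the operation $\mathrm{kick}(i)$ is as follows. Probe at a time congruent to $i$ modulo $2\Pi$. This returns $\beta(i)$. If the answer is $1$, probe again at a time congruent to $i+\Pi$. The second probe returns $0$. In either case exactly one probe returns $0$, so $\rho(i'-1-i)$ is added to each $\beta(i')$.

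Performing $\mathrm{kick}(i)$ twice therefore reads $\beta(i)$ and changes nothing. By~\eqref{eq.response}, $\mathrm{kick}(i-1)$ flips $\beta(i)$ and preserves $\beta(1),\dots,\beta(i-1)$.

\smallskip
\emph{Counting.} Concatenate the bits of all ports. We now have $m$ bits, and we can read any of them or flip it without changing the earlier ones. First set all bits to $0$, working from left to right. Then repeatedly find the last $0$, flip it, and reset the later bits to $0$ from left to right. When no $0$ is left, set the alarm to $0$. This happens after $2^m-1$ increments.

\smallskip
\emph{Implementation.} The procedure stores the time modulo each $2\Pi$, a bounded number of positions and flags, and its next probe requests. These registers take $O(\log^2m)$ bits, one of which is the alarm. One step updates them from the answers to the probes. Given the periods and the difference of the progression modulo each $2\Pi$, this takes time polynomial in $\log m$. So a step is computed by a circuit with at most $S=(\log m)^{O(1)}$ binary gates, where $S$ does not depend on the difference.

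Choose a prime $Q>S+5$ that divides no $\Pi$. The product of the periods has $O(\log^2m)$ prime factors, so we can take $Q=(\log m)^{O(1)}$. Let a token circulate on $Q$ variables, dividing the updates into cycles of length $Q$.
\begin{itemize}
\item In the first update of a cycle, the requested ports are probed.
\item In the second, the ports' values are copied to answer variables.
\item Each circuit gate is a variable that is recomputed at every update. The circuit's outputs are therefore correct after $S$ further updates.
\item In the last update, the registers load these outputs.
\end{itemize}
At all other updates, registers and answer variables keep their values. Each $\Phi_f$ involves at most three variables, so the size is $(\log m)^{O(1)}$. The probe times form a progression with difference $5Q$, which is coprime to every $2\Pi$.
\end{proof}

\subsection{Running a Network on an Undirected Graph}

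Given $\N$, define an undirected graph $H$ whose vertices are called \emph{gates}. Each gate is \emph{open} at certain times modulo $5$ and \emph{closed} at the others. Every variable $f$ contributes the following gates.

\begin{center}
\begin{tabular}{llll}
\toprule
Gate & Open at & Neighbours & Value when open\\
\midrule
$f$ & $0$ & $f',f'',f^*$ & $f$\\
$f'$ & $1$ & $f,f^+$ & $\neg f$\\
$f^+$ & $2$ & $f'$, clauses with the literal $\neg f$ & $f$\\
$f''$ & $0$ and $1$ & $f,f^-$ & $0$, then $f$\\
$f^-$ & $0$ and $2$ & $f''$, clauses with the literal $f$ & $0$, then $\neg f$\\
each clause $C$ of $\Phi_f$ & $3$ & $f^*$, and $v^+$ or $v^-$ for each literal $\neg v$ or $v$ of $C$ & $C$\\
$f^*$ & $4$ & $f$, the clauses of $\Phi_f$ & $\neg\Phi_f$\\
\bottomrule
\end{tabular}
\end{center}

One more gate $\top$ is always closed and is adjacent only to the alarm. The graph has $O(|\N|)$ vertices and edges.

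Define values $y_t(g)$ as follows. At time $0$, gate $f$ has value $f(0)$, the gates $f''$ and $f^-$ have value $0$, and all others have value $1$. If $g$ is closed at time $t+1$, then $y_{t+1}(g)=1$. Otherwise $y_{t+1}(g)$ is the NAE of $y_t$ on $g$ and its neighbours. For an open port gate $f$, we take the disjunction of this with $\xi_f(t+1)$.

Define two sequences of period $5$. Put $c_g(t)=1$ iff $g$ is closed at time $t+1$. Put $k_g(t)=0$ if $g$ is a gate $f''$ and $5\mid t$, and $k_g(t)=1$ otherwise.

\begin{lemma}\label{le.gates}
For every variable $f$ and time $t$ we have $y_t(f)=f(t)$. For every gate $g$, if $c_g(t)=0$ then $y_t(g)=k_g(t)$.
\end{lemma}

\begin{proof}
We verify the last column of the table during one period. It refers to the values of the variables at the start of that period. Closed gates have value $1$, which does not affect a NAND.

At time $1$, the gate $f'$ computes the NAE of $1,f,1$, which is $\neg f$. The gate $f''$ computes the NAE of $0,f,0$, which is $f$. At time $2$, the gates $f^+$ and $f^-$ negate $f'$ and $f''$ respectively. At time $3$, a clause gate computes the NAND of the negations of its literals, which is the value of the clause. At time $4$, the gate $f^*$ computes the NAND of the clauses of $\Phi_f$. At time $5$, the gate $f$ negates $f^*$ and obtains $\Phi_f$, while $f''$ and $f^-$ see only ones and become $0$. The pattern then repeats.

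For the second claim, every gate is closed just before it opens, except for $f''$ before time $1$. At that moment $f''$ has value $0$.
\end{proof}

\subsection{One Irreflexive World}

\begin{proposition}\label{prop.T1}
Let $\N$ have ports of type I, capacity $m$ and alarm time $t^*$. In time polynomial in $m+|\N|$ one can build a pointed model over $\mathcal T^1$ with $m+O(|\N|)$ worlds and failure level $t^*+1$.
\end{proposition}

\begin{proof}
All agents share one relation. There are four kinds of world.
\begin{itemize}
\item For each of the $32$ bit sequences $\kappa$ of period $5$, there is a \emph{clock} world $\kappa$ with initial value $\kappa(0)$. It sees itself and the clock $t\mapsto\kappa(t)+\kappa(t+1)$. By induction its value at time $t$ is $\kappa(t)$.
\item Each gate $g$ is a world with initial value $y_0(g)$. It sees itself, its neighbours in $H$, and the clocks $k_g$ and $k_g+c_g$.
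\item For a port $f$ with response of size $B$, there are worlds $v_1,\dots,v_B$ with initial value $0$. Each $v_j$ sees itself and $v_{j-1}$, where $v_0=f$. The gate $f$ also sees $v_B$.
\item The distinguished world $r$ sees just the alarm and $\top$.
\end{itemize}
Only $r$ is irreflexive.

We show by induction on $t$ that each gate $g$ has value $y_t(g)$ at time $t$. If $c_g(t)=1$, its two clocks differ, so its next value is $1$. If $c_g(t)=0$, both clocks agree with $g$ by Lemma~\ref{le.gates}, so they do not affect the NAE. This settles all gates except open ports.

Let $f$ be a port that is open at time $t+1$, so that $f(t)=1$. By Pascal's rule, the value of $v_j$ at time $t$ is $\sum_{t'<t}\binom{t-1-t'}{j-1}f(t')$. By Lucas' theorem, $\binom{i}{B-1}$ is odd iff $B\mid i+1$. So $v_B$ has value
\[
\sum_{t'<t}\rho(t-t')f(t')=\xi_f(t+1)+f(t)=\xi_f(t+1)+1 .
\]
As $f$ has value $1$, its next value is the NAND of its other successors. Seeing $v_B$ thus adds exactly the disjunct $\xi_f(t+1)$.

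Finally, $r$ has value $1$ at time $t+1$ iff the alarm has value $0$ at time $t$.
\end{proof}

\subsection{One Mistaken Agent}

Fix distinct agents $a$ and $b$. A bipartite graph with sides $U_a,U_b$ and no isolated vertices determines an $\mathcal S5$ frame. The worlds are the edges. Two edges are $R_a$-related if they have the same endpoint in $U_a$, and $R_b$-related if they have the same endpoint in $U_b$. Every other agent has the identity relation.

Given bits $x_0$ on $U_a$, make $p$ true at the edges whose endpoint in $U_a$ has bit $1$. Define $x_\theta$ on $U_b$ for odd $\theta$, and on $U_a$ for even $\theta$, by letting $x_{\theta+1}(v)$ be the NAE of $x_\theta$ on the neighbours of $v$. Let $s$ be the alternating word over $a,b$ of length $\theta$ that ends in $b$. By induction, $\nabla_s\chi$ assigns to each edge the value of $x_\theta$ at the appropriate endpoint. All other nonempty words give the zero function, because $\nabla_i$ kills every function that is constant on the $R_i$-classes.

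Now choose $v^*\in U_b$ and add a world $r$. Let $R_b(r)$ be the set of edges at $v^*$, and let $R_i(r)=\{r\}$ for $i\neq b$. The resulting frame is in $\mathcal S5^1$, and
\begin{equation}\label{eq.root}
\text{the failure level at $r$ is the least odd $\theta$ with $x_\theta(v^*)=1$.}
\end{equation}

\begin{proposition}\label{prop.S5}
Let $|\G|\geq2$, and let $\N$ have ports of type II, capacity $m$ and alarm time $t^*$. In time polynomial in $m+|\N|$ one can build a pointed model over $\mathcal S5^1$ with $2m+O(|\N|)$ worlds and failure level $2t^*+1$.
\end{proposition}

\begin{proof}
Put the gates in $U_a$, with initial values $y_0$. Subdivide each edge of $H$ by a \emph{link} in $U_b$, and attach a leaf in $U_b$ to each gate. Let $v^*$ be the link between the alarm and $\top$. We add clocks and memories so that
\begin{equation}\label{eq.sim}
x_{2t}(g)=y_t(g)\quad\text{for all gates $g$ and all $t$.}
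\end{equation}
The claims about them below are part of one induction on $t$.

\smallskip
\emph{Clocks.} For each gate $g$, define sequences $\kappa_j$ of period $10$. Put $\kappa_0(2t+1)=c_g(t)$ and $\kappa_1(2t)=k_g(t)$, let $\kappa_0$ and $\kappa_1$ vanish elsewhere, and set
\[
\kappa_{j+1}(\theta)=\kappa_j(\theta+1)+\kappa_{j-1}(\theta).
\]
The step from $(\kappa_{j-1},\kappa_j)$ to $(\kappa_j,\kappa_{j+1})$ is a permutation of a set of size $2^{20}$. Hence $j\mapsto\kappa_j$ has an even period $J\geq4$ that is bounded by an absolute constant. Add a cycle $q_0,\dots,q_{J-1}$ with $q_0\in U_b$. Give $q_j$ the initial value $\kappa_j(0)$ for odd $j$, and join $q_0$ to $g$.

We claim that $x_\theta(q_j)=\kappa_j(\theta)$ whenever $\theta+j$ is odd. For $j\neq0$, the induction step is the recurrence above. At time $2t$, the two cycle neighbours of $q_0$ have values $k_g(t)$ and $k_g(t)+c_g(t)$. If $c_g(t)=1$, they differ, and $q_0$ becomes $1$. If $c_g(t)=0$, both agree with $g$ by~\eqref{eq.sim} and Lemma~\ref{le.gates}, and $q_0$ becomes $0$. So the gate never disturbs its clock, and $x_{2t+1}(q_0)=c_g(t)$.

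\smallskip
\emph{Memories.} To a port $f$ with response of size $B$, attach a path $f,v_1,\dots,v_{2B+1}$. Its new vertices in $U_a$ have initial value $0$. We claim that $x_{2t-1}(v_1)=\xi_f(t)$ for $t\geq1$.

Put $s_t^j=x_{2t-1}(v_{2j-1})$ for $t\geq1$, and $s_0^j=0$. Since $v_{2B+1}$ is a leaf, $s_t^{B+1}=0$. The other new vertices have degree two, so
\[
s_{t+1}^1=f(t)+s_t^1+s_t^2,\qquad s_{t+1}^j=s_t^{j-1}+s_t^{j+1}\quad(2\leq j\leq B).
\]
We solve this by the polynomial method for additive cellular automata~\cite{MOW}. In the ring $\F[X]/(X^{2B+1}-1)$, let $E_j=X^j+X^{1-j}$. Then
\[
(X+X^{-1})E_j=E_{j-1}+E_{j+1},\qquad E_0=E_1=1+X,\qquad E_{B+1}=0 .
\]
So $\hat s_t=\sum_{j=1}^Bs_t^jE_j$ satisfies $\hat s_{t+1}=(X+X^{-1})\hat s_t+f(t)(1+X)$, and $s_t^1$ is the coefficient of $X$ in $\hat s_t$. Therefore $s_t^1=\sum_{t'<t}\rho'(t-1-t')f(t')$, where $\rho'(j)$ is the coefficient of $X$ in
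\[
(1+X)(X+X^{-1})^j=X^{-j}(1+X)^{2j+1}.
\]
For $0\leq j\leq2B-1$, the only exponent between $-j$ and $j+1$ that is congruent to $1$ modulo $2B+1$ is $1$ itself. Hence $\rho'(j)=\binom{2j+1}{j+1}\bmod2$. By Lucas' theorem this is $1$ iff $j+1$ is a power of $2$. In particular $\rho'(2B-1)=\rho'(0)$. Moreover,
\[
(X+X^{-1})^{2B}=X^{2B}+X^{-2B}=X^{-1}+X ,
\]
so $\rho'(j+2B-1)=\rho'(j)$ for $j\geq1$ as well. Thus $\rho'$ is the response of type II, which proves the claim.

\smallskip
\emph{Gates.} At time $2t+1$, the leaf of a gate $g$ has value $0$. So $x_{2t+2}(g)$ is the OR of the values of its other neighbours. These are $c_g(t)$, the sums $y_t(g)+y_t(g')$ for the neighbours $g'$ of $g$ in $H$, and $\xi_g(t+1)$ if $g$ is a port. Their OR is $y_{t+1}(g)$, which proves~\eqref{eq.sim}.

It follows that $x_{2t+1}(v^*)=1$ iff the alarm is $0$ at time $t$, and~\eqref{eq.root} gives the failure level. Each memory has $2B+1$ edges, and there are $O(|\N|)$ other edges.
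\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.loop}]
The upper bounds are in Proposition~\ref{prop.general}. Applying Propositions~\ref{prop.T1} and~\ref{prop.S5} to the networks of Lemma~\ref{le.counter} gives finite failure levels of at least $2^m$, on $m+(\log m)^{O(1)}$ and $2m+(\log m)^{O(1)}$ worlds respectively. Take $m$ as large as $n$ permits.

For hardness, take a word as in Lemma~\ref{le.tableau}(a). A network without ports, of size linear in the word's length, can hold the most recent letters in binary and compute one more letter per update. Let its alarm become $0$ when the newest letter is in $F$. In the models given by the two propositions, $\Cw_5p$ holds if the word is rejecting and fails if it is accepting.
\end{proof}

\section{$\Cw_5$ over Almost Binary Frames}\label{sec.hubs}

\begin{theorem}\label{th.hubs}
\leavevmode
\begin{enumerate}
\item[(a)] For fixed $d\geq3$, we have $D_{\mathcal B^1_d}(n)=\Theta(n^{d-1})$, and checking over $\mathcal B^1_d$ is in P.
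\item[(b)] For $n\geq6$, we have $2^{n-4}\leq D_{\mathcal B^1}(n)\leq D_{\mathcal K}(n)\leq2^{n-1}$. Checking over $\mathcal B^1$ is coNP-complete if $|\G|=1$, and PSPACE-complete otherwise.
\item[(c)] $D_{\mathcal B^2_3}(n)=2^{\Theta(n)}$, and checking over $\mathcal B^2_3$ is PSPACE-complete.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop.general} supplies the exponential upper bounds and membership in PSPACE. The next three propositions prove the rest.

\subsection{One Hub}

As long as no level fails, a single hub is forced to behave linearly. The argument is a discrete version of the `zero dynamics' of control theory~\cite{Isidori}.

\begin{proposition}\label{prop.onehub}
$D_{\mathcal B^1_d}(n)\leq n-1+N$, where $N=\sum_{j<d}\binom nj$. Checking is in P over $\mathcal B^1_d$ for fixed $d$, and in coNP over $\mathcal B^1$ if $|\G|=1$.
\end{proposition}

\begin{proof}
Let $h$ be the hub and $e$ its indicator function. Write $\nabla_ix=A_ix+f_i(x)e$, where $f_i(x)=\nabla_ix(h)$. The map $A_i$ is linear. If $R_i(h)=\{v_1,\dots,v_l\}$ is nonempty, then
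\[
f_i(x)=1+\prod_{j=2}^l\bigl(1+x(v_1)+x(v_j)\bigr),
\]
so $f_i$ has degree at most $d-1$. For $s=s_1\cdots s_k$, induction gives
\begin{equation}\label{eq.expand}
\nabla_sx=A_sx+\sum_{j=1}^kf_{s_j}(\nabla_{s_{j+1}\cdots s_k}x)\,A_{s_1\cdots s_{j-1}}e .
\end{equation}
Let $w$ be the distinguished world. If $(A_ue)(w)=0$ for all words $u$, including the empty word, then $\nabla_s\chi(w)=A_s\chi(w)$. In this case we delete the arrows leaving $h$ and apply Proposition~\ref{prop.binary}.

Otherwise, Lemma~\ref{le.span} finds a shortest $u$ with $(A_ue)(w)=1$, and $|u|\leq n-1$. By~\eqref{eq.expand},
\[
g_i(x):=\nabla_{ui}x(w)=(A_{ui}x)(w)+f_i(x).
\]
Define linear maps $L_ix=A_ix+(A_{ui}x)(w)\,e$. Then $\nabla_ix=L_ix+g_i(x)e$. For a word $s$, consider the condition
\begin{equation}\label{eq.zero}
g_i(L_s\chi)=0\quad\text{and}\quad(L_iL_s\chi)(w)=0\qquad\text{for all }i\in\G .
\end{equation}
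If it holds for all $s$, then $\nabla_s\chi=L_s\chi$ for all $s$ by induction, and $\Cw_5p$ holds at $w$.

Conversely, suppose that the first $n-1+N$ levels hold at $w$. For $|s|<N$ we have $g_i(\nabla_s\chi)=\nabla_{uis}\chi(w)=0$. So $\nabla_s\chi=L_s\chi$ for $|s|\leq N$, and~\eqref{eq.zero} holds for $|s|<N$. The polynomial functions of degree at most $d-1$ on $\F^W$ form a space of dimension $N$, on which $q\mapsto q\circ L_j$ acts linearly. Apply Lemma~\ref{le.span} to the functions $g_i$ and $x\mapsto(L_ix)(w)$, with evaluation at $\chi$ as the linear form. It shows that~\eqref{eq.zero} holds for all $s$.

This proves the bound. It also shows that $\Cw_5p$ is equivalent to~\eqref{eq.zero} holding for all $s$, which Lemma~\ref{le.span} decides in polynomial time for fixed $d$. With one agent and arbitrary $d$, guess a length $|s|<2^n$ at which~\eqref{eq.zero} fails, and compute $L_s$ by repeated squaring.
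\end{proof}

\begin{proposition}\label{prop.onehublower}
The lower bounds and hardness claims in Theorem~\ref{th.hubs}(a) and (b) hold.
\end{proposition}

\begin{proof}
Take a model without hubs, containing a world $z$ that has no successors and falsifies $p$. Let $S$ be a set of other worlds. Add worlds $o,h,r$ that satisfy $p$. For every agent, let $o$ see $o$ and $z$, let $h$ see $z$ and $S$, and let $r$ see $h$ and $o$. Then $z$ always has value $0$ and $o$ always has value $1$. Hence the failure level at $r$ is
\begin{equation}\label{eq.detect}
2+\min\{|s|:\nabla_s\chi\text{ vanishes on }S\}.
\end{equation}

Given deterministic finite automata over $\G$, take their states as worlds. Let each state $R_i$-see $z$ and its $i$-successor in the automaton. Make $p$ true at the rejecting states, and let $S$ consist of the initial states. Then $\nabla_s\chi$ vanishes on $S$ iff all the automata accept $s$.

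Deciding whether given automata accept a common word is PSPACE-complete over two letters~\cite{Kozen}. Over one letter it is NP-hard by the argument of~\cite{SM}: assign a distinct prime to each variable of a 3-CNF, read a variable as true when its prime divides $|s|$, and test each clause with a cyclic automaton. This gives both hardness claims.

For (a), choose powers $m_1,\dots,m_{d-1}$ of the first $d-1$ primes, each as large as possible subject to $m_j\leq(n-4)/(d-1)$. Use cyclic automata that accept when $|s|\equiv-1\pmod{m_j}$. The hub has $d$ successors, and~\eqref{eq.detect} equals $1+\prod_jm_j=\Omega(n^{d-1})$.

For (b) we use a maximal shift register, as in the theory of symmetric difference automata~\cite{vanZijl}. Let $m=n-4$, and let $\alpha$ generate the multiplicative group of $\mathbb F_{2^m}$. Write $\alpha^m=\sum_{j<m}c_j\alpha^j$, where $c_0=1$. Take worlds $v_0,\dots,v_{m-1}$, with one relation for all agents. Let $v_0$ see $v_{m-1}$ and $z$. For $j\geq1$, let $v_j$ see $v_{j-1}$, and also $v_{m-1}$ if $c_j=1$ or $z$ if $c_j=0$. Among these worlds make $p$ true only at $v_1$. At time $t$ they hold the coordinates of $\alpha^{t+1}$. These vanish on $S=\{v_1,\dots,v_{m-1}\}$ iff $\alpha^{t+1}=1$. So~\eqref{eq.detect} equals $2^m$.
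\end{proof}

\subsection{Two Hubs}

With two hubs, one of them can evaluate all gates of a circuit in turn while the other observes the result.

\begin{proposition}\label{prop.twohubs}
$D_{\mathcal B^2_3}(n)\geq2^{\Omega(n)}$, and checking over $\mathcal B^2_3$ is PSPACE-hard.
\end{proposition}

\begin{proof}
Take a word $\gamma_0\cdots\gamma_m$ as in Lemma~\ref{le.tableau}, and encode letters in binary. Fix a circuit of binary NAND gates $1,\dots,K$, in topological order, that computes $\delta$ and has a gate $g^*$ testing whether the result lies in $F$. For $\tau>m$, let $y_g(\tau)$ be the value of gate $g$ in the computation of $\gamma_\tau$. The inputs of the circuit are its own earlier outputs. So for $\tau\geq2m+2$ we have equations
\[
y_g(\tau)=1+y_{\alpha(g)}(\tau-d_g)\,y_{\beta(g)}(\tau-d'_g),\qquad d_g,d'_g\in\{0,m-1,m,m+1\}.
\]
Here $\alpha(g)<g$ if $d_g=0$, and $\beta(g)<g$ if $d'_g=0$. By adding double negations at the outputs, we ensure that $\alpha(g)\neq g\neq\beta(g)$. By duplicating every gate, using one copy for left inputs and the other for right inputs, we ensure that $\alpha$ and $\beta$ have disjoint ranges. The number $K$ does not depend on $m$.

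\smallskip
\emph{One sequence for all gates.} Put $\sigma_g=4^g$, $P=4^{K+1}$ and $J=P(m+2)$. A sum of at most three numbers $\sigma_g$ is less than $P$ and determines its summands with multiplicity. Call $t$ a \emph{slot} if $t\equiv\sigma_g\pmod P$ for some $g$. Put $Y(P\tau+\sigma_g)=y_g(\tau)$, and $Y(t)=0$ outside the slots. Define
\[
\mu_g=Pd_g+\sigma_g-\sigma_{\alpha(g)},\qquad S(t)=\sum_gY(t-\mu_g),
\]
and define $\mu'_g$ and $S'$ in the same way from $d'_g$ and $\beta$. The $\mu_g$ are distinct and satisfy $3\leq\mu_g<J$, and likewise for the $\mu'_g$. Let $I(t)=0$ at the slots and $I(t)=1$ elsewhere. We claim that
\begin{equation}\label{eq.mux}
Y(t)=1+S(t)S'(t)+I(t)\qquad(t\geq2J).
\end{equation}

First let $t=P\tau+\sigma_g$. If $t-\mu_k$ is a slot, then $\sigma_g+\sigma_{\alpha(k)}=\sigma_k+\sigma_f$ for some $f$. Since $k\neq\alpha(k)$, this forces $k=g$. So $S(t)=y_{\alpha(g)}(\tau-d_g)$. The same argument applies to $S'$, and~\eqref{eq.mux} follows at the slots.

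Next suppose that $S(t)=S'(t)=1$. Then there are $f,g,f',g'$ with
\[
t\equiv\sigma_f+\sigma_g-\sigma_{\alpha(g)}\equiv\sigma_{f'}+\sigma_{g'}-\sigma_{\beta(g')}\pmod P .
\]
So the multisets $\{f,g,\beta(g')\}$ and $\{f',g',\alpha(g)\}$ are equal. As $\alpha(g)$ is neither $g$ nor $\beta(g')$, it is $f$, and $t$ is a slot. Thus $SS'$ vanishes outside the slots, which completes the proof of~\eqref{eq.mux}.

\smallskip
\emph{The model.} All agents share one relation. Let $E(t)=1$ iff $t\equiv\sigma_{g^*}\pmod P$. Any sequence of period $P$ is carried by a world on a cycle of $P$ worlds, each of which sees the next one and a world $z$ of value $0$. Let $u$ and $u^*$ carry $I(t+1)$ and $E(t)$ in this way. The remaining worlds are as follows, where $1\leq j\leq J$ and $c_{J+1}=c'_{J+1}=o$.

\begin{center}
\begin{tabular}{lll}
\toprule
World & Successors & Sequence carried\\
\midrule
$z$ & none & $0$\\
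$o$ & $o,z$ & $1$\\
$c_j$ & $c_{j+1}$, and $y$ if $j+2$ is some $\mu_g$, else $z$ & $1+\sum_{\mu_g\geq j+2}Y(t+j+1-\mu_g)$\\
$c'_j$ & $c'_{j+1}$, and $y$ if $j+2$ is some $\mu'_g$, else $z$ & $1+\sum_{\mu'_g\geq j+2}Y(t+j+1-\mu'_g)$\\
$h$ & $z,c_1,c'_1$ & $1+S(t+1)S'(t+1)$\\
$y$ & $h,u$ & $Y(t)$\\
$h'$ & $o,y,u^*$ & $1+Y(t-1)E(t-1)$\\
$r$ & $h',o$ & $Y(t-2)E(t-2)$\\
\bottomrule
\end{tabular}
\end{center}

For $t\geq3J$, the entry of each world at $t+1$ is the NAE of its successors' entries at $t$. For $h$, this uses that $c_1$ and $c'_1$ carry $1+S(t+2)$ and $1+S'(t+2)$. For $y$, it is~\eqref{eq.mux}. The other rows follow directly from the definitions.

Make $p$ true at the worlds whose entry at $t=3J$ is $1$. This requires only the first $O(m)$ letters $\gamma_\tau$, so the model can be built in polynomial time. It has $O(m)$ worlds, and its only hubs are $h$ and $h'$. Level $k$ fails at $r$ iff $3J+k-2=P\tau+\sigma_{g^*}$ for some $\tau$ with $\gamma_\tau\in F$. Hence $\Cw_5p$ holds at $r$ for rejecting words and fails for accepting ones. For the words of Lemma~\ref{le.tableau}(b), the failure level is finite and at least $2^{m/2}-O(m)$.
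\end{proof}

\section{Expressivity}\label{sec.expr}

The inexpressibility theorem of~\cite[Section~5]{FGKSV} compares $\Cw_5$ with common knowledge. We can now say what it would take to extend it, on finite models, to first-order logic with least fixed points (LFP).

\begin{corollary}
Unless $\mathrm P=\mathrm{PSPACE}$, no LFP formula defines $\Cw_5p$ on the finite models over $\mathcal T^1$, over $\mathcal B^2_3$, or, when $|\G|\geq2$, over $\mathcal S5^1$. For one agent, $\Cw_5p$ is LFP-definable on the class of all finite models if and only if $\mathrm P=\mathrm{PSPACE}$.
\end{corollary}

\begin{proof}
A fixed LFP formula can be evaluated in polynomial time. So the first claim and the `only if' direction follow from Theorems~\ref{th.loop} and~\ref{th.hubs}.

For the converse, Otto~\cite{Otto} proved that every bisimulation invariant, polynomial-time property of finite pointed Kripke models is definable in the higher-dimensional $\mu$-calculus, a fragment of LFP. The property $\Cw_5p$ is bisimulation invariant~\cite[Section~5.1]{FGKSV}. By Proposition~\ref{prop.general}, it is decidable in polynomial time if $\mathrm P=\mathrm{PSPACE}$.
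\end{proof}

\section{Conclusion and Future Work}\label{sec.concl}

On reflexive frames and on binary frames, $\Cw_5$ needs no more levels than common knowledge. The first fact does not survive a single irreflexive world, even among $\mathcal{KD}45$ frames with two agents. The second survives one world with three successors at a quadratic cost, and does not survive two.

Several questions remain. We do not know whether the polylogarithmic losses in Theorem~\ref{th.loop} can be replaced by constants, or what the constant in the exponent of $D_{\mathcal B^2_3}(n)$ is. Our $\mathcal{KD}45$ construction uses the alternation of agents in $\Cw_5$, so it leaves open the corresponding bounds for the operators $\Cw_{31}$ and $\Cw_{32}$ of~\cite{FGKSV}.

\end{document}
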